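# On the Capacity of Codes Closed Under Letterwise Operations Over Confusable Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abelian group codes relax linear codes so that any input alphabet can be used. We ask whether relaxing the algebraic structure further can increase the rate. We consider codes closed under idempotent operations that act letter by letter and obey a prescribed set of identities. The channel is discrete, memoryless and confusable, meaning that any two inputs have a common output. If the identities cannot hold in a semilattice, no such codes exceed the largest mutual information of an input that is uniform on a subset of the alphabet. Shifted Abelian group codes on the best subset achieve this rate under the average error criterion. Under the maximal error criterion, the upper bound holds for every nontrivial set of identities. Two examples show that, for average error, neither the semilattice condition nor confusability can be dropped.

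## I. Introduction

The rate lost by imposing algebraic structure on a code is an old question. Linear codes lose nothing on suitably symmetric channels [2], [3]. Ahlswede showed that group codes do lose rate on general channels [4], and further bounds appeared in [5]. Como and Fagnani found the capacity of Abelian group codes over symmetric channels [6].

Sahebi and Pradhan [1] observed that most alphabets carry no field, and argued that the structure should be loosened until every alphabet is admitted. They chose Abelian groups and bounded the resulting capacity over arbitrary discrete memoryless channels. Sharper bounds were given in [7], [8]. Non-Abelian structures have been proposed as a way to do better [9], although non-Abelian group codes have distance limitations [10], [11].

The converse in [1] starts from the fact that each letter of a random codeword is uniform on a coset. This holds for every finite group, and it bounds the rate by
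$$C^*=\max_{\emptyset\ne S\subseteq\mathcal X}C_S^U ,$$
where $C_S^U$ is the mutual information for an input uniform on $S$. For weaker structures, uniformity fails. The code $\{00,11,12\}$ is closed under an operation with $m(x,y,y)=m(y,y,x)=x$, the basic law of $x-y+z$, yet its first letter has distribution $(1/3,2/3)$. One might therefore hope that a weaker structure can shape the input and approach the Shannon capacity.

We show that this hope fails on confusable channels for a very large class of structures. The codes considered are closed under letterwise idempotent operations, which may vary with the coordinate and the block length.

* Under average error, the rate is at most $C^*$ whenever the defining identities cannot hold in a semilattice. This covers every finite algebra whose codes have polynomially many generators. The bound is achieved by shifted Abelian group codes on a subset of the alphabet.
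* Under maximal error, the rate is at most $C^*$ whenever the identities are nontrivial. On almost every channel, a set of identities thus permits capacity-achieving codes under maximal error if and only if it is trivial.

To our knowledge, no converse was known for these classes of codes. Since closure alone does not make the letters uniform, we derive approximate uniformity from closure and reliability together.

Several ingredients are borrowed. The main algebraic tool is the structure theory of Hobby and McKenzie [12]. Conditioning on a few coordinates to remove dependence resembles the wringing technique [16]. Lemma III.7 adapts the use of commutators to shorten codewords, familiar from non-Abelian group codes [10], [11]. The construction in Lemma III.8 follows the compact representations of Bulatov and Dalmau [14].

Section II gives the definitions and Section III the two bounds. Section IV treats special cases, including two examples in which a hypothesis is removed and $C^*$ is exceeded.

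## II. Definitions and Notation

*1) Algebraic Codes:* A *condition* $\Sigma$ is a finite set of identities in finitely many operation symbols, including the idempotent law $f(x,\dots,x)=x$ for each symbol. A nonempty set $\mathcal C\subseteq\mathcal X^n$ is a *$\Sigma$-code* if there are sets $\mathcal X_i\subseteq\mathcal X$, each with operations satisfying $\Sigma$, such that $\mathcal C\subseteq\prod_i\mathcal X_i$ is closed under the operations applied letter by letter.

A condition is *trivial* if it can be satisfied on $\{0,1\}$ by letting each operation return a fixed one of its arguments. In that case every code is a $\Sigma$-code. A nontrivial condition is called a *Taylor condition*.

A *Hobby–McKenzie condition* is one that cannot hold in a semilattice. Precisely, it cannot be satisfied on $\{0,1\}$ by letting each operation return the minimum of a fixed nonempty set of its arguments. Every such condition is Taylor.

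An example is the *Mal'tsev condition* $m(x,y,y)=m(y,y,x)=x$. Shifted group codes over any group satisfy it with $m=xy^{-1}z$. Codes over rings, modules, loops and quasigroups satisfy it too. The original operations need not be idempotent, since it suffices that a composite of them is.

*2) Channel Model:* The channel $(\mathcal X,\mathcal Y,W)$ is discrete and memoryless, with $q=|\mathcal X|$. Let $\mu$ be its smallest positive transition probability. It is *confusable* if for all $a,b\in\mathcal X$ some $y$ has $W(y|a)W(y|b)>0$. Equivalently, its zero-error capacity is zero. Logarithms are binary.

*3) Achievability and Capacity:* Codewords are equally likely. A rate $R$ is achievable by $\Sigma$-codes if there are such codes with $n\to\infty$, $\liminf\frac1n\log|\mathcal C|\ge R$ and error probability tending to zero. The decoder is arbitrary. The supremum of achievable rates is $C_\Sigma$ for average error and $C_\Sigma^{\max}$ for maximal error. The Shannon capacity is $C$.

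*4) Congruences:* A *term operation* is a composite of the given operations. A *congruence* is an equivalence relation preserved by the operations. Congruences form a lattice, in which $\wedge$ is intersection and $\vee$ is the transitive closure of the union. Its least and greatest elements are $0$ and $1$. We use the following published result.

**Theorem II.1** (Hobby and McKenzie [12]). *Let $A$ be a finite algebra satisfying $\Sigma$. There is an equivalence relation $\sim$ on its congruences, compatible with $\wedge$ and $\vee$, with the following properties.*

1. *If $\alpha\wedge\beta\sim\alpha\wedge\gamma$, then $\alpha\wedge(\beta\vee\gamma)\sim\alpha\wedge\beta$.*
2. *If $\Sigma$ is a Hobby–McKenzie condition and $\alpha\vee\beta\sim\alpha\vee\gamma$, then $\alpha\vee(\beta\wedge\gamma)\sim\alpha\vee\beta$.*
3. *If $\Sigma$ is a Taylor condition and $\theta\sim1$, then some ternary term operation satisfies the Mal'tsev condition on $A/\theta$.*

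Here $\alpha\sim\beta$ means that $\alpha\vee\beta$ is solvable over $\alpha\wedge\beta$, but only the listed properties are needed. Parts 1 and 2 follow from Theorems 7.7 and 9.8 of [12]. Part 3 follows from Theorems 7.11, 7.12 and 9.6 there, and has another proof in [13].

## III. Bounds on the Capacity of Algebraic Codes

### A. Lower bound

The lower bound is standard multilevel coding [17], [18]. We include it to show that the upper bound is tight.

**Theorem III.1.** *For every channel, the rate $C^*$ is achievable under average error by shifted group codes over an Abelian group defined on a subset of $\mathcal X$.*

**Proof:** Choose $S$ with $C_S^U=C^*$, and write $|S|=p_1\cdots p_r$ as a product of primes. Identify $S$ with $\mathbb Z_{p_1}\oplus\dots\oplus\mathbb Z_{p_r}$, and let $(U_1,\dots,U_r)$ be a uniform input on it. For each component, draw an independent random linear code with a uniform shift. Its codewords are uniform and pairwise independent. Under successive decoding, component $j$ therefore supports every rate below $I(U_j;Y|U_1,\dots,U_{j-1})$. These quantities sum to $C_S^U$, and the product of the codes is a shifted group code. ∎

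### B. Upper bound

**Theorem III.2.** *Let the channel be confusable, let $L$ be a positive integer, and let $\tau\le\mu^{2L}/6$. Let $\mathcal C$ be a $\Sigma$-code of length $n$, and assume one of the following:*

*(a) $\Sigma$ is a Hobby–McKenzie condition and the average error probability is at most $\tau$;*

*(b) $\Sigma$ is a Taylor condition and the maximal error probability is at most $\tau$.*

*Then*
$$\frac1n\log|\mathcal C|\le C^*+\Big(\frac qL+2n^{-1/4}+2\tau\Big)\log q+\frac2n .$$
*Consequently, on a confusable channel, $C_\Sigma\le C^*$ for every Hobby–McKenzie condition, with equality for the Mal'tsev condition. Likewise $C_\Sigma^{\max}\le C^*$ for every Taylor condition.*

The bound does not depend on $\Sigma$, so even the identities may change with the block length.

**Proof:** We split the code into a small number of subcodes. In each, we find an operation that obeys the Mal'tsev laws at the well-separated codewords. A counting argument with this operation shows that the letters are nearly uniform, and Fano's inequality finishes the proof.

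*1) Isolated codewords:* Call a codeword *isolated* if every other codeword is at Hamming distance more than $L$ from it. Let $\mathcal D$ be the set of isolated codewords.

**Lemma III.3.** *In case (a), $|\mathcal D|\ge|\mathcal C|/2$. In case (b), $\mathcal D=\mathcal C$.*

*Proof:* See Appendix A. This is the only use of confusability.

*2) Partition of the code:* For a $\Sigma$-code $B$, let $\eta_i$ be the congruence relating words with the same $i$th letter. Define
$$N(i)=\{j:\eta_i\vee\eta_j\ne1\}.$$
Call $B$ a *cell* if $|N(i)|\le L$ for all $i$.

**Lemma III.4.** *$\mathcal C$ can be partitioned into at most $q^{qn/L}$ cells.*

*Proof:* Suppose a part $B$ has $|N(j)|>L$ for some $j$. Split it according to the $j$th letter. By idempotence, each of the at most $q$ new parts $B'$ is a $\Sigma$-code.

Let $i\in N(j)$. Then $B'$ lies in one class of $\eta_i\vee\eta_j$, and another class exists. The $i$th letter of a word in that other class never occurs at coordinate $i$ in $B'$. Hence the number of occurring letters, summed over the coordinates, drops by more than $L$. This sum starts at no more than $qn$, so repeated splitting has depth at most $qn/L$. ∎

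*3) A Mal'tsev operation at the isolated codewords:* Fix a cell $B$ for which $D=B\cap\mathcal D$ is nonempty. For $J\subseteq\{1,\dots,n\}$, let $\lambda_J=\bigwedge_{j\notin J}\eta_j$. This congruence relates words of $B$ that agree outside $J$. Put
$$\theta=\bigvee_{i=1}^n\lambda_{N(i)} .$$
Since $|N(i)|\le L$, each word of $D$ forms a $\theta$-class by itself.

**Lemma III.5.** *There is a term operation $m$ that satisfies the Mal'tsev condition on $B/\theta$. In particular,*
$$m(x,v,v)=m(v,v,x)=x\qquad\text{for all }x\in D,\ v\in B. \tag{1}$$

*Proof:* By part 3 of Theorem II.1, it suffices to show that $\theta\sim1$.

In case (a), we have $\eta_i\vee\eta_j=1$ for every $j\notin N(i)$. Repeated use of part 2 gives $\eta_i\vee\lambda_{N(i)}\sim1$. Thus $\theta\vee\eta_i\sim1$ for every $i$. Using part 2 again gives $\theta=\theta\vee\bigwedge_i\eta_i\sim1$.

In case (b), we have $D=B$, so $\theta=0$. Suppose that $1\not\sim0$, and choose a minimal set $J$ with $\lambda_J\not\sim0$. It is nonempty. For each $i\in J$, minimality gives $\lambda_J\wedge\eta_i=\lambda_{J\setminus\{i\}}\sim0$. By part 1,
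$$\lambda_J\wedge(\eta_i\vee\eta_j)\sim0\qquad\text{for all }i,j\in J,$$
and so $\eta_i\vee\eta_j\ne1$. Hence $J\subseteq N(i)$ for any $i\in J$. This gives $\lambda_J\le\theta=0$, a contradiction. ∎

*4) Counting codewords:* Three lemmas about the cell $B$ are needed. They are proved in Appendices B, C and D.

**Lemma III.6.** *If $x,x'\in D$ and $j\notin N(i)$, then some $y\in B$ has $y_i=x'_i$ and $y_j=x_j$.*

A *translation* is a composite, possibly empty, of maps $v\mapsto m(v,a,b)$ with $a,b\in D$. In a group code, translations permute the letters at every coordinate. The following part of that property survives.

**Lemma III.7.** *If $\varphi$ is a translation and $x,x'\in D$ have $x_i\ne x'_i$, then $\varphi(x)_i\ne\varphi(x')_i$.*

**Lemma III.8.** *Order the coordinates in any way. For $x\in D$, let $d_t(x)$ be the number of distinct $t$th letters among the words of $D$ that agree with $x$ in the first $t-1$ coordinates. Then*
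$$\prod_{t=1}^n d_t(x)\le|B| .$$

*5) Nearly uniform single letter distributions:* Let $X$ be uniform on $\mathcal D$. Let $T$ be the index of its cell $B_T$, and put $D_T=B_T\cap\mathcal D$.

For $i\notin J$, let $P_{i|J}$ be the conditional distribution of $X_i$ given $(T,X_J)$. Define
$$\Delta(i|J)=\mathbb E\log|\operatorname{supp}P_{i|J}|-H(X_i|T,X_J)\ \ge 0.$$
This is the expected divergence of $P_{i|J}$ from the uniform distribution on its support. For any ordering $i_1,\dots,i_n$, Lemma III.8, the chain rule and Jensen's inequality give
$$\sum_{t=1}^n\Delta(i_t|\{i_1,\dots,i_{t-1}\})\le\mathbb E\log\frac{|B_T|}{|D_T|}\le\log\frac{|\mathcal C|}{|\mathcal D|}. \tag{2}$$

The right side is at most $1$ by Lemma III.3. Average (2) over all orderings. One of the first $\lceil\sqrt n\rceil$ terms then has mean at most $n^{-1/2}$. Hence there is a set $J$ with
$$|J|\le\sqrt n,\qquad\sum_{i\notin J}\Delta(i|J)\le\sqrt n. \tag{3}$$

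*6) The converse:* Let $P$ be an input distribution with support $S$. Let $U_S$ be uniform on $S$, and let $Q_S$ be the output distribution it induces. For $a\in S$, we have $0\le D(W(\cdot|a)\|Q_S)\le\log q$. Pinsker's inequality therefore gives
$$I(P,W)\le\sum_aP(a)\,D(W(\cdot|a)\|Q_S)\le C^*+\sqrt{D(P\|U_S)}\,\log q. \tag{4}$$

Let $Y$ be the channel output for the input $X$. Since $T$ and $X_J$ are functions of $X$ and the channel is memoryless,
$$\begin{aligned}
I(X;Y)&\le H(T,X_J)+\sum_{i\notin J}I(X_i;Y_i|T,X_J)\\
&\le\Big(\frac{qn}L+\sqrt n\Big)\log q+nC^*+\sum_{i\notin J}\sqrt{\Delta(i|J)}\,\log q\\
&\le nC^*+\Big(\frac{qn}L+2n^{3/4}\Big)\log q .
\end{aligned}$$
The second line uses Lemma III.4, (4) and Jensen's inequality. The third uses (3) and the Cauchy–Schwarz inequality.

Since $|\mathcal D|\ge|\mathcal C|/2$, the decoder recovers $X$ with error probability at most $2\tau$. By Fano's inequality,
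$$\log|\mathcal C|\le1+\log|\mathcal D|\le2+I(X;Y)+2\tau n\log q .$$
This proves the stated inequality. For a sequence of codes with vanishing error, it applies eventually to each fixed $L$. Letting $L\to\infty$ gives the capacity bounds. Equality for the Mal'tsev condition follows from Theorem III.1. ∎

## IV. Special Cases

### A. Generic Channels

The following extends Ahlswede's negative result [4] from groups to general conditions.

**Corollary IV.1.** *Fix $|\mathcal X|,|\mathcal Y|\ge2$. For all channels outside a set of Lebesgue measure zero, the following hold for every condition $\Sigma$:*

* *$C_\Sigma^{\max}=C$ if and only if $\Sigma$ is trivial;*
* *$C_\Sigma<C$ if $\Sigma$ is a Hobby–McKenzie condition.*

*Proof:* Almost every channel has positive entries and $C>0$. A trivial condition admits every code. By Theorem III.2, it remains to show that $C^*<C$ almost everywhere.

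If $C_S^U=C>0$, then $s=|S|\ge2$. The optimality conditions for capacity then give
$$D(W(\cdot|a)\|Q_S)-D(W(\cdot|b)\|Q_S)=0$$
for distinct $a,b\in S$. The left side is real analytic on the connected set of positive channels and continuous on its closure.

Let row $a$ be $(1-t,t,0,\dots)$ and let all other rows be $(1,0,\dots)$. The left side is then $t(\ln s-1)+O(t^2)$ nats, which is nonzero for small $t>0$. So it does not vanish identically, and its zero set has measure zero. There are finitely many sets $S$. ∎

### B. Codes with Few Generators

A linear code is described by a generator matrix with at most $n$ rows. Requiring any comparable description already imposes the bound $C^*$.

**Corollary IV.2.** *Fix any operations on $\mathcal X$, not necessarily idempotent. Suppose that every subset of $\mathcal X^n$ closed under them is generated by polynomially many words. On a confusable channel, these codes achieve no rate above $C^*$ under average error.*

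*Proof:* By [15], such an algebra has a *cube term*. This is a term $t$ satisfying identities $t(v)=y$ with $v\in\{x,y\}^k$, where each argument position holds $x$ in at least one identity. Setting $x=y$ shows that $t$ is idempotent. Setting $x=0$ and $y=1$ shows that no minimum of arguments satisfies the identities. Theorem III.2(a) applies. ∎

### C. Codes over a Commutative Semigroup

We show that part (a) of Theorem III.2 does not extend to all Taylor conditions.

**Proposition IV.3.** *There is a confusable channel with $C^*<C$ on which codes over a commutative semigroup achieve $C$ under average error. These codes satisfy the Taylor condition $t(x,x,x)=x$, $t(x,y,z)=t(y,z,x)$.*

*Proof:* Let $G=\mathbb Z_2^{16}$ and $\mathcal X=(\{0,1\}\times G)\cup\{\infty\}$. Define $(s,g)(s,g')=(s,g+g')$, and let every other product be $\infty$. This is a commutative semigroup, and $t(x,y,z)=xyz$ satisfies the stated identities.

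On input $(s,g)$, the bit $s$ passes through a Z-channel that turns $1$ into $0$ with probability $1/2$. Independently, $g$ is erased with probability $1/64$. The input $\infty$ always produces $(0,\text{erasure})$. Every input can produce this output, so the channel is confusable.

Consider the input distribution
$$P(0,g)=\frac3{5|G|},\qquad P(1,g)=\frac2{5|G|}.$$
The divergence of a row from the resulting output distribution is $\log\frac54+\frac{63}4$ for each $(s,g)$. For $\infty$ it is $\log\frac54+6$. Hence $C=\log\frac54+\frac{63}4$, and optimal inputs avoid $\infty$. The remaining rows are linearly independent, so $P$ is the only optimal input. It is not uniform on its support, and therefore $C^*<C$.

There are binary codes $A$ for the Z-channel with rate tending to $\log\frac54<0.33$, vanishing error, and minimum distance at least $n/8$. To see this, draw the words with independent Bernoulli$(2/5)$ letters. By Hoeffding's inequality, two words are closer than $n/8$ with probability at most
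$$e^{-2(12/25-1/8)^2n}<2^{-0.36n}.$$
Only a vanishing expected fraction of the words must be expurgated.

Choose subgroups $K\le G^n$ that achieve the capacity $63/4$ of the erasure channel. Let $F$ consist of all words with at least $n/8$ letters equal to $\infty$, and put
$$\mathcal C=(A\times K)\cup F .$$
The product of two words of $A\times K$ lies in $A\times K$ if their binary parts agree, and in $F$ otherwise. Any product involving a word of $F$ lies in $F$. So $\mathcal C$ is closed.

Finally,
$$|F|\le3^n|G|^{7n/8}<2^{15.6n}=o(|K|).$$
A decoder that ignores $F$ thus has vanishing average error, and the rate tends to $C$. ∎

### D. Channels That Are Not Confusable

**Proposition IV.4.** *There is a channel with nine inputs, not confusable, on which $C_\Sigma>C^*$ for the Mal'tsev condition.*

*Proof:* The inputs are triples $(s,u,g)$ with $(s,u)\in\{00,10,11\}$ and $g\in\mathbb Z_3$. A Mal'tsev operation on them is
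$$m(x,x',x'')=\big(s+s'+s'',\ (s+s'+s'')(u+u'+u''),\ g-g'+g''\big),$$
where the first two entries are taken modulo 2.

The output consists of a triple $(y_1,y_2,y_3)\in\mathbb Z_3\times\mathbb Z_2\times\mathbb Z_3$ and a symbol $z$.

* If $s=0$, the triple is uniform subject to $y_1=g$.
* If $s=1$, the triple is uniform subject to $y_2=u$ and $y_3\ne g$.
* Independently, $z=s$ with probability $\epsilon$, and $z$ is an erasure otherwise.

The inputs $(1,0,g)$ and $(1,1,g)$ have no common output.

Each input makes the triple uniform on 6 of its 18 values. For $\epsilon=0$, the mutual information is therefore at most $\log3$, with equality exactly when the triple is uniform. Under an input distribution $P$, the probability of a triple is
$$\tfrac16\Big(P(0,0,y_1)+\sum_{g\ne y_3}P(1,y_2,g)\Big).$$
This is constant exactly when $P$ is constant on each of $S_0=\{s=0\}$ and $S_1=\{s=1\}$.

By continuity, every $S$ other than $S_0$, $S_1$ and $\mathcal X$ has $C_S^U<\log3$ for small $\epsilon$. The sets $S_0$ and $S_1$ give $\log3$. For the uniform input on $\mathcal X$, the triple is independent of $s$. Hence, for small $\epsilon$,
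$$C^*=\log3+\epsilon\,h(1/3),$$
where $h$ is the binary entropy function.

Now let $n=2k$, and form a code from all words of the following kind.

* The $s$-part is $(\sigma_1,1+\sigma_1,\dots,\sigma_k,1+\sigma_k)$, with $\sigma$ in a binary linear code $A$.
* The $u$-part is arbitrary at the $k$ positions where $s=1$.
* The $g$-part lies in a shifted ternary linear code $K$.

This code is closed under $m$ and has $|A|\,2^k\,|K|$ words.

The symbols $z$ reveal each $\sigma_j$ with probability $2\epsilon-\epsilon^2$, so $A$ may have any rate below this number. Once $s$ is known, $u$ is read from $y_2$, and $2^k$ candidates remain for the $g$-part. A random shifted linear code $K$ identifies the right one with error probability at most $|K|2^k/3^{2k}$. The achievable rate is thus at least
$$\Big(\epsilon-\frac{\epsilon^2}2\Big)+\frac12+\Big(\log3-\frac12\Big).$$
Since $h(1/3)<1$, this exceeds $C^*$ for small $\epsilon>0$. ∎

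## V. Conclusion

On confusable channels and under average error, loosening the structure of Abelian group codes to any Hobby–McKenzie condition gains nothing over the best choice of subalphabet and Abelian group. Under maximal error, the same upper bound holds for every nontrivial condition, though we do not claim that it is always attained there. We have not determined which Taylor conditions allow rates above $C^*$ under average error.

These results concern closure on the channel alphabet itself. A linear code followed by a many-to-one letter map can approach the Shannon capacity [17]. Theorem III.2 shows that, to exceed $C^*$ on a confusable channel, the resulting codes must eventually fail every Hobby–McKenzie condition.

## Appendix

In Appendices B–D we repeatedly use the fact that the $i$th letter of $m(a,b,c)$ depends only on $a_i$, $b_i$ and $c_i$.

### A. Proof of Lemma III.3

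Put $\omega=\mu^L$. Let $x\ne x'$ be codewords at distance at most $L$. At each position where they differ, fix an output that both letters can produce. Given either word, all these outputs occur with probability at least $\omega$. Hence
$$\sum_y\min\{W^n(y|x),W^n(y|x')\}\ge\omega>2\tau .$$
The sum is a lower bound on the sum of the two error probabilities. So no such pair exists in case (b).

In case (a), let $\rho$ be the fraction of codewords that are not isolated, and send a uniform codeword. Let $E$ be the event that the posterior probability of the transmitted word is at most $1/(1+\omega)$.

Suppose a word $x$ with a neighbor $x'$ as above is sent and the fixed outputs occur. Then $W^n(Y|x')\ge\omega W^n(Y|x)$, so $E$ occurs. Thus $P(E)\ge\rho\omega$.

If $E$ occurs and the decoder is correct, then its conditional error probability given $Y$ is at least $\omega/(1+\omega)\ge\omega/2$. By Markov's inequality, this happens with probability at most $2\tau/\omega$. Therefore
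$$\rho\omega\le P(E)\le\tau+\frac{2\tau}\omega\le\frac{3\tau}\omega ,$$
and $\rho\le3\tau/\omega^2\le1/2$. ∎

### B. Proof of Lemma III.6

Put $\alpha_i=\theta\vee\eta_i$ and $\alpha_j=\theta\vee\eta_j$. These congruences permute. Indeed, if $a\,\alpha_j\,b\,\alpha_i\,c$, the Mal'tsev laws modulo $\theta$ give $a\,\alpha_i\,m(a,b,c)\,\alpha_j\,c$. Their join is $1$, so there is $u\in B$ with
$$x'\,\alpha_i\,u\,\alpha_j\,x .$$

Define $e_x(v)=m(x,x,v)$, and note that $e_x(v)\,\theta\,v$. We claim that if $v\,\alpha_j\,x$, then the iterate $e_x^t(v)$ has $j$th letter $x_j$ for all large $t$.

Let $V_0=\{v\in B:v_j=x_j\}$. Let $V_{t+1}$ consist of the words $v\in B$ for which there are $v'\in V_t$ and $v''\in B$ with $v'\,\theta\,v''$ and $v''_j=v_j$. These sets increase to the $\alpha_j$-class of $x$.

Take $v\in V_1$, with witnesses $v',v''$. Then $m(x,v',v'')$ is $\theta$-related to $m(x,v',v')=x$. Since $x$ is alone in its class, $m(x,v',v'')=x$. Reading the $j$th letter gives $e_x(v)_j=x_j$. Thus $e_x(V_1)\subseteq V_0$. The map $e_x$ preserves both $\theta$ and $\eta_j$, so induction gives $e_x(V_{t+1})\subseteq V_t$. This proves the claim.

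Apply the claim with $(x',i)$ in place of $(x,j)$. For large $t$, the word $u'=e_{x'}^t(u)$ has $u'_i=x'_i$. Also $u'\,\theta\,u$, so $u'\,\alpha_j\,x$. For large $r$, the word $y=e_x^r(u')$ then has $y_j=x_j$. By (1), $e_x(x')=x'$, so $y_i=e_x^r(x')_i=x'_i$. ∎

### C. Proof of Lemma III.7

Suppose that $\varphi(x)_i=\varphi(x')_i$. Among the words $w\in B$ with $w_i=x'_i$, choose one nearest to $x$. Since $x$ is isolated and $|N(i)|\le L$, there is $j\notin N(i)$ with $w_j\ne x_j$. We construct a nearer word.

By Lemma III.6, each parameter $a\in D$ occurring in $\varphi$ has a substitute $\tilde a\in B$ with $\tilde a_i=a_i$ and $\tilde a_j=x_j$. Let $\psi$ be obtained from $\varphi$ by using these substitutes. Let $\chi$ be obtained from $\varphi$ by replacing every parameter with $x$. Then, for all $v\in B$,
$$\psi(v)_i=\varphi(v)_i,\qquad\psi(v)_j=\chi(v)_j .$$
By (1), $\chi$ fixes every word of $D$. Define three words of $B$ by
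$$u=m(x,\psi(x),\psi(w)),\qquad u'=m(x,\chi(x),\chi(w)),\qquad w'=m(x,u,u').$$

By (1), $w'_l=x_l$ at every coordinate $l$ where $u_l=u'_l$. We examine three kinds of coordinates.

* If $w_l=x_l$, then $\psi(w)_l=\psi(x)_l$ and $\chi(w)_l=\chi(x)_l$. By (1), $u_l=u'_l=x_l$, so $w'_l=x_l$.
* At $j$, the maps $\psi$ and $\chi$ agree. Hence $u_j=u'_j$ and $w'_j=x_j$.
* At $i$, we have $\psi(w)_i=\varphi(x')_i=\varphi(x)_i=\psi(x)_i$, so $u_i=x_i$. Also $\chi(x)=x$ and $\chi(w)_i=\chi(x')_i=x'_i$, so $u'_i=m(x,x,x')_i=x'_i$. Hence $w'_i=m(x,x,x')_i=x'_i$.

So $w'$ has $i$th letter $x'_i$ and is strictly nearer to $x$ than $w$ is. This is a contradiction. ∎

### D. Proof of Lemma III.8

For each $t$, and each of the $d_t(x)$ letters $c$ counted at position $t$, fix a word $w^{t,c}\in D$ that begins with $x_1,\dots,x_{t-1},c$. Given a choice $(c_1,\dots,c_n)$ of such letters, define
$$z^{n+1}=x,\qquad z^t=m(z^{t+1},x,w^{t,c_t})\quad(t=n,\dots,1).$$

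By downward induction, $z^t$ begins with $x_1,\dots,x_{t-1},c_t$. Indeed, $z^{t+1}$ agrees with $x$ in the first $t$ coordinates. In those coordinates, $z^t$ therefore agrees with $m(x,x,w^{t,c_t})$, which equals $w^{t,c_t}$ by (1).

It remains to show that different choices give different words $z^1\in B$. Suppose $(c_s)$ and $(\tilde c_s)$ first differ at position $t$. The steps with index below $t$ are the same for both choices. So $z^1=\varphi(z^t)$ and $\tilde z^1=\varphi(\tilde z^t)$ for a single translation $\varphi$. By Lemma III.7,
$$z^1_t=\varphi(w^{t,c_t})_t\ne\varphi(w^{t,\tilde c_t})_t=\tilde z^1_t .$$
Hence $B$ contains at least $\prod_t d_t(x)$ words. ∎
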